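# The Exact Discount Threshold for Off-Policy Trace Learning over Aggregated State–Method Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Yang, He and Goh showed that their "*fine-grained*" learning algorithm converges when the discount rate is small enough. We determine how small it must be when the rule base is an arbitrary crisp partition of the state–method pairs, the learning policy is fixed, and updates are made once per episode. The main tool is a converse Lyapunov theorem. Given a family of linear learning operators that includes an identity operator, either all of them are accretive in one $L^p$ norm, or some partition of some mixture of them is unstable. This yields an exact variational formula for the threshold. Below it the algorithm converges on every system and partition. Above it there is a deterministic system on which the algorithm diverges from almost every starting point. The known maximum-norm bound lies strictly below the threshold whenever it is less than 1. For nearly greedy policies that bound is asymptotically tight, and we find the order of the gap.

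**Keywords:** reinforcement learning, state aggregation, eligibility traces, converse Lyapunov theorem, divergence.

## 1. Introduction

Aggregation is usually regarded as the safe form of function approximation. The learner groups its situations into blocks and stores one number per block. Chen, Yang, He and Goh [1] use it to coordinate agents that choose among *methods* (actions) in order to complete tasks. Their fine-grained algorithm bootstraps from the average quality of the next methods, while its eligibility trace follows a learning policy that is usually close to greedy. No importance weights correct for the difference. In later terminology, this is off-policy $Q^\pi(\lambda)$ [4] with a uniform target policy.

Proposition 3 of [1] gives convergence for a suitably small discount rate $\alpha$, which may depend on the system and on the rule base. We ask for the largest discount rate that is safe for all systems and all crisp rule bases, given only the trace parameter $\lambda$ and the probabilities with which methods are selected.

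Two kinds of argument are available. One uses the maximum norm [3, 4, 12]. The other uses the Euclidean norm weighted by visit frequencies [1, 13]. Both are compatible with aggregation because averaging over blocks expands neither norm. The same holds for every $L^p$ norm weighted by visit frequencies. We prove that no other argument is ever needed, and that exponents other than $2$ and $\infty$ cannot be left out.

Our results are as follows.

1. Take any family of linear learning operators that includes an identity operator. If no single exponent $p\in[1,\infty]$ certifies the whole family, then some mixture of its members has an unstable partition (Theorem 1). The difficulty is that different exponents fail on different examples, each of which may be stable under every partition. We combine these examples by means of Pólya's theorem on positive polynomials.

2. For the fine-grained algorithm, the best discount rate $\alpha_p$ certified by the exponent $p$ is given by an inequality at a single state. The exact threshold is $\alpha^*=\sup_p\alpha_p$ (Proposition 1). The divergent examples converge when aggregation is switched off.

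3. Let $\mu$ be the learning policy and $\pi$ the backup weights, and let $\beta$ be the largest value of $\sum_a(\lambda\mu_a-\pi_a)_+$ at a state. If $\beta>0$, then
$$\frac1{1+2\beta}<\alpha^*\le\frac1{1+\beta}$$
(Proposition 2). The left side is what the maximum-norm argument of [4] gives.

4. Suppose there are $n\ge2$ methods, $\pi$ is uniform, $\lambda>1/n$, and each non-greedy method is tried with probability $\varepsilon$. Then, as $\varepsilon\to0$,
$$\alpha^*=\frac1{1+2\beta}+\Theta\big(\varepsilon^{(n-1)/(n\lambda-1)}\big)$$
(Proposition 3). It follows that a discount rate $\alpha<1$ is safe for all policies, systems and partitions exactly when $\alpha(1+2\lambda)\le1$.

Section 2 sets up the model, and Section 3 proves the converse theorem. Section 4 derives the threshold, and Section 5 treats nearly greedy policies. Section 6 discusses earlier work, and Section 7 concludes.

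## 2. Modeling aggregated learning

### 2.1. Systems and partitions

A *profile* is a pair $(\mu,\pi)$ of probability vectors on a finite set of methods, with every $\mu_a>0$. The agent performs method $a$ with probability $\mu_a$ and gives it weight $\pi_a$ in its backups. In [1], $\pi$ is uniform.

Throughout, we fix $\lambda\in[0,1]$ and a finite nonempty set $\mathscr P$ of profiles, and we take $0<\alpha<1$. We leave aside the case in which $\lambda=1$ and $\mu=\pi$ in every profile (Note 1).

A *system* has finitely many states, each carrying a profile from $\mathscr P$. It also has an initial distribution, a reward for each transition, and transition probabilities $\Pr(s'\mid s,a)$. These probabilities sum to at most 1, and the missing mass ends the episode. We assume that, under the learning policy, every state is reached with positive probability and episodes end with probability 1.

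Let $X$ be the set of state–method pairs. Let $d(s)$ be the expected number of visits to $s$ in an episode, and put $D(s,a)=d(s)\mu_a$. Then
$$\sum_{x\in X}D(x)\Pr(s\mid x)\le d(s).\tag{1}$$

A *tree* is a finite system that starts at a root, and in which each method either ends the episode or leads deterministically to its own child state. A *forest* draws one of finitely many trees at the start of each episode. In the task model of [1], a tree is a task in which each method enables the methods directly below it and cancels its siblings.

A *crisp rule base* is a partition of $X$ into blocks (Note 2). We write $\phi(x)$ for the indicator vector of the block of $x$, and $\Phi$ for the matrix with rows $\phi(x)^T$.

### 2.2. The fine-grained algorithm as a linear recursion

We use the per-episode form of the algorithm, which is the form analyzed in [1, Equation (41)]. After an episode with pairs $x_i=(s_i,a_i)$ and rewards $R_i$, the vector $b$ of rule outputs is updated by
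$$b\leftarrow b+\gamma_t\sum_i Z_i\Big(R_i+\alpha\sum_a\pi_a\phi(s_{i+1},a)^Tb-\phi(x_i)^Tb\Big),\qquad Z_i=\sum_{m\le i}(\alpha\lambda)^{i-m}\phi(x_m).\tag{2}$$
The sum over $a$ uses the profile of $s_{i+1}$ and is zero at the end of the episode. The learning rates are deterministic and positive, with $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$.

Rule (2) has the form $b_{t+1}=b_t+\gamma_t(r_t-A_tb_t)$, where the pairs $(A_t,r_t)$ are independent and identically distributed. Their second moments are finite, since the episode length has geometric tails.

Put $(P_\mu f)(x)=\sum_s\Pr(s\mid x)\sum_a\mu_af(s,a)$, and define $P_\pi$ in the same way. Regard $D$ as a diagonal matrix. Summing (2) over $i\ge m$ for each $m$ and taking expectations gives
$$A:=E[A_t]=\Phi^TDH\Phi,\qquad H=(I-\alpha\lambda P_\mu)^{-1}(I-\alpha P_\pi).\tag{3}$$

We shall need a local description of $H$. For a profile and real vectors $F,G$ indexed by its methods, let
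$$L(F,G)=\sum_a\big[(\pi_a-\lambda\mu_a)F_a+\lambda\mu_aG_a\big].$$
If $g=f-Hf$, then $g=\alpha(P_\pi-\lambda P_\mu)f+\alpha\lambda P_\mu g$. Equivalently,
$$g(x)=\sum_s\Pr(s\mid x)\,y(s),\qquad y(s)=\alpha L\big(f(s,\cdot),g(s,\cdot)\big).\tag{4}$$

## 3. Stability under aggregation

This section does not use the particular form of $H$.

### 3.1. Accretive operators

A *triple* $(X,D,H)$ consists of a finite set, positive weights on it, and a real $X\times X$ matrix. It is *trivial* if $H=I$. Each partition of $X$ gives a matrix $A=\Phi^TDH\Phi$.

A *mixture* of triples is a disjoint union of finitely many of them, with repetitions allowed. The weights of each component are multiplied by a positive factor, and these factors sum to 1. The matrix $H$ acts separately on each component. A forest, for example, is a mixture of trees.

Write $u^{\langle p-1\rangle}=|u|^{p-1}\operatorname{sgn}u$, with value 0 at $u=0$, and put
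$$W_f(p)=\sum_xD(x)\,(Hf)(x)\,f(x)^{\langle p-1\rangle}.$$
For $1\le p<\infty$, we call the triple, or its matrix $H$, *$p$-accretive* if $W_f(p)\ge0$ for all real $f$. We call it *$\infty$-accretive* if $H_{xx}\ge\sum_{x'\ne x}|H_{xx'}|$ for all $x$. Mixtures preserve these properties. The following consequence is standard (compare [6]).

**Lemma 1.** *Let $1\le p\le\infty$ and $\eta\ge0$, and suppose that $H-\eta I$ is $p$-accretive. Then, for every partition, every eigenvalue of $A$ has real part at least $\eta_0=\eta\min_xD(x)$.*

**Proof.** Let $w$ be a real vector indexed by blocks, and put $f=\Phi w$. For $p<\infty$,
$$\sum_B(Aw)_B\,w_B^{\langle p-1\rangle}=W_f(p)\ge\eta\sum_xD(x)|f(x)|^p\ge\eta_0\|w\|_p^p.$$
Hölder's inequality then gives $\|(I+tA)w\|_p\ge(1+t\eta_0)\|w\|_p$ for $t>0$.

For $p=\infty$, we may assume that $w_B=\|w\|_\infty$ for some block $B$. Then $Hf\ge\eta w_B$ on $B$. Hence $(Aw)_B\ge\eta_0w_B$, and the same inequality holds.

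The spectral radius of $(I+tA)^{-1}$ is therefore at most $(1+t\eta_0)^{-1}$. So each eigenvalue $z$ of $A$ satisfies $|1+tz|\ge1+t\eta_0$. Let $t\downarrow0$. □

### 3.2. The converse theorem

**Theorem 1.** *Let $\mathscr F$ be a family of triples that contains a trivial triple. Exactly one of the following holds.*

*(a) There is a $p\in[1,\infty]$ such that every member of $\mathscr F$ is $p$-accretive.*

*(b) Some mixture of members of $\mathscr F$ has a partition for which $A$ has a negative real eigenvalue.*

The proof uses the following result of Pólya [9], which we state for two variables. Let $\Delta=\{(u,v):u,v\ge0,\ u+v=1\}$.

**Theorem 2 (Pólya).** *If a real homogeneous polynomial $U(u,v)$ is strictly positive on $\Delta$, then for all large $j$ every monomial of degree $j+\deg U$ has a strictly positive coefficient in $(u+v)^jU(u,v)$.*

**Proof of Theorem 1.** By Lemma 1, (a) excludes (b). Assume that (a) fails.

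If every $H$ in the family is diagonal, then one of them has a negative diagonal entry, and the partition into singletons gives (b). So we may also assume that some $H$ has a nonzero off-diagonal entry.

*Step 1: a witness for each exponent.* A *witness* is a member of $\mathscr F$ together with a function $f$ that vanishes nowhere. For a witness,
$$W_f(p)=\sum_xD(x)\frac{(Hf)(x)}{f(x)}\,|f(x)|^p\tag{5}$$
is defined for every real $p$, and it is jointly continuous in $f$ and $p$.

We claim that each $p_0\in[-\infty,\infty]$ has a neighborhood $J$ and a witness $f$ such that $W_{f'}(p)<0$ for all real $p\in J$ and all $f'$ close enough to $f$. For finite $p_0$, it suffices to find a witness with $W_f(p_0)<0$.

- Let $1\le p_0<\infty$. Since (a) fails, some member has a function $f$ with $W_f(p_0)<0$. Replace all zeros of $f$ by $\delta$, or all of them by $-\delta$, and let $\delta\downarrow0$. The two limits of $W$ average to $W_f(p_0)$; for $p_0>1$ both equal it. So one of the two choices gives the required witness.

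- Let $p_0=\infty$. Choose a member and a point $x$ with $H_{xx}<\sum_{x'\ne x}|H_{xx'}|$. Put $f(x)=1$. For $x'\ne x$ put $f(x')=\pm\sigma$, with the sign chosen so that $H_{xx'}f(x')\le0$. For $\sigma<1$ close to 1, we have $(Hf)(x)<0$. Since $x$ is the unique maximizer of $|f|$, its negative term dominates (5) as $p\to\infty$, uniformly near $f$.

- Let $-\infty\le p_0<1$. Choose a member and a row $x$ with a nonzero off-diagonal entry. Fix nonzero values of $f$ away from $x$ with $\sum_{x'\ne x}H_{xx'}f(x')=-1$, and put $f(x)=\delta>0$. The term of $x$ in (5) is $D(x)(H_{xx}\delta-1)\delta^{p-1}$. At a finite $p_0$, this term tends to $-\infty$ as $\delta\downarrow0$, while the other terms stay bounded. For $p_0=-\infty$, fix $\delta$ so small that $(Hf)(x)<0$ and $x$ is the unique minimizer of $|f|$. The term of $x$ then dominates as $p\to-\infty$, uniformly near $f$.

*Step 2: passing to polynomials.* By compactness, finitely many of these neighborhoods cover $[-\infty,\infty]$. Let $f_i$ be the corresponding witnesses, and include those for $\pm\infty$.

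Choose $\omega>1$, and round every $|f_i(x)|$ to a nearest integer power of $\omega$, keeping its sign. If $\omega$ is close enough to 1, the conclusions of Step 1 survive. So do the unique extreme points of the witnesses for $\pm\infty$, and the negative sign of $Hf_i/f_i$ at those points.

Scale each $f_i$ by a power of $\omega$ so that $\min|f_i|=1$. This does not change the sign of (5). Write $|f_i(x)|=\omega^{k(x)}$, and let $k_i$ be the largest $k(x)$ in witness $i$. Define the homogeneous polynomial
$$U_i(u,v)=\sum_xD(x)\frac{(Hf_i)(x)}{f_i(x)}\,u^{k(x)}v^{k_i-k(x)}.$$
We have $U_i(\omega^p,1)=W_{f_i}(p)$, so at each interior point of $\Delta$ some $U_i$ is negative. The witnesses for $\infty$ and $-\infty$ give the same conclusion at $(1,0)$ and $(0,1)$.

*Step 3: making every coefficient negative.* The functions $\psi_i=\max(-U_i,0)$ are continuous and nonnegative on $\Delta$, and $\sum_i\psi_iU_i<0$ there. Their Bernstein polynomials
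$$\sum_{j=0}^{l}\psi_i\big(j/l,\,1-j/l\big)\binom lj u^jv^{l-j}$$
have nonnegative coefficients and converge to $\psi_i$ uniformly on $\Delta$.

Replace each $\psi_i$ by its Bernstein polynomial of degree $l=m_0-k_i$, with $m_0$ large. The sum becomes a homogeneous polynomial of degree $m_0$ that is negative on $\Delta$. Apply Theorem 2 to its negative. We obtain an integer $m$, numbers $c_{ij}\ge0$ and numbers $h_k>0$ such that
$$\sum_i\sum_{j=0}^{m-k_i}c_{ij}\,u^jv^{m-k_i-j}\,U_i(u,v)=-\sum_{k=0}^mh_k\,u^kv^{m-k}.\tag{6}$$

*Step 4: the mixture and its partition.* For each $c_{ij}>0$, take two copies of the triple of witness $i$, each with factor $c_{ij}$. Label the points of one copy by $\omega^jf_i$ and those of the other by $-\omega^jf_i$.

Put two points in the same block when they have the same label. Let $w_B$ be the label of block $B$, so that $f=\Phi w$ is the labelling. The ratio $Hf/f$ does not change when a witness is multiplied by a nonzero number. Hence (6) shows that, for $0\le k\le m$, the two blocks with labels $\pm\omega^k$ are nonempty and satisfy
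$$(Aw)_B=w_B\sum_{x\in B}D(x)\frac{(Hf)(x)}{f(x)}=-h_kw_B.$$
There are no other blocks.

Let $z=\frac12\min_kh_k$. To each block with label $\pm\omega^k$, add a whole copy of the trivial triple, scaled to have total weight $h_k-z$. Now $Aw=-zw$. Normalizing the factors so that they sum to 1 multiplies $A$ by a positive constant. This proves (b). □

No exponent in $(1,\infty)$ can be dropped from the theorem. For $c>0$, take
$$X=\{1,2\},\qquad D=(1,c),\qquad H=\begin{pmatrix}1&-(1+c)\\0&1\end{pmatrix}.$$
This triple is not $\infty$-accretive. For $f=(u,1)$ with $u>0$, we have $W_f(p)=u^p-(1+c)u^{p-1}+c$, which vanishes at $u=1$. Accretivity forces the derivative to vanish there too, so $p=1+1/c$. For that exponent, Young's inequality gives $W_f(p)\ge0$ for all $f$.

## 4. Theoretical analysis of the learning algorithm

We return to the operator $H$ of Equation (3). We first find the discount rates that each exponent certifies. We then prove the threshold and estimate it.

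### 4.1. The best discount rate for each exponent

For $1\le p<\infty$, $\tau>0$ and real numbers $F,G$, put
$$N(F,G)=|G|^p+\tau F^{\langle p-1\rangle}(F-G).$$
Let $\alpha_p$ be the supremum of those $\alpha\ge0$ for which there is a $\tau>0$ such that
$$\alpha^p|L(F,G)|^p\le\sum_a\mu_aN(F_a,G_a)\quad\text{for all profiles in }\mathscr P\text{ and all vectors }F,G.\tag{7}$$
For $\tau=p$, convexity of $|\cdot|^p$ gives $N(F,G)\ge|F|^p$, so $\alpha=0$ always qualifies. Define also
$$\beta=\max_{\mathscr P}\sum_a(\lambda\mu_a-\pi_a)_+,\qquad\alpha_\infty=\frac1{1+2\beta},\qquad\alpha^*=\sup_{1\le p\le\infty}\alpha_p.$$

**Lemma 2.** *Let $1\le p\le\infty$.*

*(i) If $\alpha<\alpha_p$, there is an $\eta>0$ such that $H-\eta I$ is $p$-accretive for every system.*

*(ii) If $\alpha>\alpha_p$, some tree is not $p$-accretive.*

**Proof.** First let $p<\infty$, and write $\|f\|^p=\sum_xD(x)|f(x)|^p$.

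(i) Inequality (7) holds for some $\alpha'>\alpha$ and some $\tau$. Put $\theta=(\alpha/\alpha')^p<1$ and $g=f-Hf$. By (4), Jensen's inequality, (1) and (7),
$$\|g\|^p\le\sum_sd(s)|y(s)|^p\le\theta\big(\|g\|^p+\tau W_f(p)\big).$$
Thus $W_f(p)\ge\frac{1-\theta}{\theta\tau}\|g\|^p$. When $\|f\|=1$, Hölder's inequality also gives $W_f(p)\ge1-\|g\|$. Use the first bound if $\|g\|\ge\frac12$ and the second otherwise. By homogeneity, $W_f(p)\ge\eta\|f\|^p$ for all $f$, where
$$\eta=\min\Big(\frac12,\ \frac{1-\theta}{2^p\theta\tau}\Big).$$

(ii) Suppose that every tree is $p$-accretive. We show that $\alpha\le\alpha_p$.

For a tree labelled by a function $f$, call $y(\text{root})$ its *output* and $W_f(p)\ge0$ its *cost*. Multiplying $f$ by a real number $c$ multiplies the output by $c$ and the cost by $|c|^p$. Some profile has $\pi\ne\lambda\mu$, so a one-state tree can have output 1. Let $K\in[0,\infty)$ be the infimum of the costs of labelled trees with output 1. A labelled tree with output $y$ then costs at least $K|y|^p$.

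Fix a profile, vectors $F,G$, and $\delta>0$. Build a root with this profile and with $f(\text{root},a)=F_a$. If $G_a=0$, let method $a$ end the episode. Otherwise attach below it a labelled tree with output $G_a$ and cost at most $K|G_a|^p+\delta$.

By (4), $g(\text{root},a)=G_a$, and the new tree has output $\alpha L(F,G)$. The weights of the subtree below $a$ are multiplied by $\mu_a$. Comparing the cost of the new tree with its lower bound, and letting $\delta\downarrow0$, we obtain
$$K\alpha^p|L(F,G)|^p\le\sum_a\mu_a\Big(F_a^{\langle p-1\rangle}(F_a-G_a)+K|G_a|^p\Big).$$
The choice $F_a=1$, $G_a=2$ for all $a$ shows that $K\ge2^{-p}$. Dividing by $K$ gives (7) with $\tau=1/K$.

Now let $p=\infty$, and put $\ell=\max_{\mathscr P}\sum_a|\pi_a-\lambda\mu_a|=1-\lambda+2\beta$. By (4), $\|g\|_\infty\le\alpha\ell\|f\|_\infty+\alpha\lambda\|g\|_\infty$. Hence
$$\|I-H\|_\infty\le\frac{\alpha\ell}{1-\alpha\lambda}.$$
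The right side is less than 1 when $\alpha<\alpha_\infty$, which gives (i).

For (ii), take a complete tree with $m$ levels of states below the root, all carrying a profile that attains $\ell$. Put $f=1$ on the pairs of the root, and $f(s,a)=\operatorname{sgn}(\pi_a-\lambda\mu_a)$ elsewhere. At a root pair $x$,
$$g(x)=\alpha\ell\sum_{j<m}(\alpha\lambda)^j.$$
If $\alpha>\alpha_\infty$, this exceeds 1 for large $m$. Then $(Hf)(x)<0$ although $f(x)=\|f\|_\infty$, so $H$ is not $\infty$-accretive. □

### 4.2. The exact threshold

**Proposition 1.** *Consider the algorithm (2).*

*(i) If $\alpha<\alpha^*$, it converges with probability 1 for every system, partition and initial vector.*

*(ii) If $\alpha>\alpha^*$, there are a forest, a partition and a finite set $\Gamma\subset\mathbb R$ with the following property. For any rewards and any learning rates that avoid $\Gamma$, and for Lebesgue-almost every initial vector, the iterates are unbounded with probability 1. On the same forest with the partition into singletons, the algorithm converges with probability 1.*

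We use a special case of the theorem of Robbins and Siegmund [10].

**Theorem 3 (Robbins–Siegmund).** *Let $V_t$ and $Y_t$ be nonnegative processes adapted to a filtration $(\mathscr G_t)$, and let $\delta_t\ge0$ be summable constants. Suppose that*
$$E[V_{t+1}\mid\mathscr G_t]\le(1+\delta_t)V_t+\delta_t-Y_t.$$
*Then, with probability 1, $V_t$ has a finite limit and $\sum Y_t<\infty$.*

**Proof of Proposition 1.** (i) We have $\alpha<\alpha_p$ for some $p$. By Lemmas 1 and 2, all eigenvalues of $A$ have positive real part. So there is a positive definite matrix $S$ with $A^TS+SA=I$.

Put $e_t=b_t-A^{-1}E[r_t]$ and $V_t=e_t^TSe_t$. Since $(A_t,r_t)$ has finite second moments, there is a constant $C$ with
$$E[V_{t+1}\mid\mathscr G_t]\le V_t-\gamma_t\|e_t\|_2^2+C\gamma_t^2(1+V_t),$$
where $\mathscr G_t$ is generated by the earlier episodes. By Theorem 3, $V_t$ converges and $\sum\gamma_t\|e_t\|_2^2<\infty$. As $\sum\gamma_t=\infty$, the limit is 0.

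(ii) The family of trees contains a trivial triple, namely a one-state tree. By Lemma 2, alternative (a) of Theorem 1 fails for this family. Hence there are a forest and a partition for which $A$ has a negative eigenvalue.

The forest has finitely many possible episodes, so $A_t$ takes finitely many values. Let $\Gamma$ consist of the reciprocals of their nonzero real eigenvalues. Every factor $I-\gamma_tA_t$ is then invertible. We show that the products
$$\Pi_t=(I-\gamma_{t-1}A_{t-1})\cdots(I-\gamma_0A_0)$$
are unbounded with probability 1.

Cut time into consecutive windows over which the sums of $\gamma_t$ tend to 1. Let $C_k$ be the product of the factors in window $k$. By independence, $E[C_k]$ is the product of the matrices $I-\gamma_tA$ over that window, so $E[C_k]\to e^{-A}$. With all indices in window $k$, we also have
$$C_k-E[C_k]=\sum_t\Big[\prod_{j>t}(I-\gamma_jA)\Big]\gamma_t(A-A_t)\Big[\prod_{j<t}(I-\gamma_jA_j)\Big].$$
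The summands are martingale differences of norm $O(\gamma_t)$. In the Frobenius norm, therefore, $\sum_kE\|C_k-E[C_k]\|^2=O(\sum_t\gamma_t^2)<\infty$. Thus $C_k\to e^{-A}$ with probability 1.

The spectral radius of $e^{-A}$ exceeds 1. Choose $1<\theta_1<\theta_2$ below it such that no eigenvalue has modulus in $[\theta_1,\theta_2]$. Split the space into real invariant subspaces $E_+\oplus E_-$, with $E_+\ne0$. Choose norms on them with
$$\|e^{-A}u\|\ge\theta_2\|u\|\quad(u\in E_+),\qquad\|e^{-A}v\|\le\theta_1\|v\|\quad(v\in E_-),$$
and give $u+v$ the norm $\max(\|u\|,\|v\|)$.

For all large $k$, $\|C_k-e^{-A}\|\le(\theta_2-\theta_1)/2$. Such a matrix $C_k$ maps the cone $\|v\|\le\|u\|$ into itself. On this cone it multiplies $\|u\|$ by at least $(\theta_1+\theta_2)/2>1$. The earlier factors are invertible, so $\Pi_t$ is unbounded.

Two runs on the same episodes differ by $\Pi_t(b_0-b_0')$. Hence, with probability 1, the initial vectors that give bounded runs lie in a proper affine subspace. Fubini's theorem gives the divergence claim.

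Finally, order the pairs of the forest by depth. Then $P_\mu$ and $P_\pi$ are strictly triangular, so $H$ is triangular with unit diagonal. For the partition into singletons, $A=DH$ has the positive eigenvalues $D(x)$, and the proof of (i) applies. □

The divergence is not caused by approximation error. For a vector $b^\circ$, choose the rewards $(I-\alpha P_\pi)\Phi b^\circ$. The true quality function is then $\Phi b^\circ$, which the rule base represents exactly. Since transitions are deterministic, $b_t-b^\circ$ follows the recursion with zero rewards. So, for almost every $b^\circ$, the algorithm diverges from the initial vector 0.

### 4.3. Estimating the threshold

The next lemma gives $\alpha_p$ in closed form up to a factor $1+O(1/p)$, with absolute constants. For $2\le p<\infty$, put $q=p/(p-1)$ and $\rho_a=\pi_a/\mu_a$, and define
$$\nu_a=\begin{cases}\rho_a,&\rho_a\ge\lambda,\\ \lambda+(\lambda-\rho_a)p^{-1/p},&\rho_a<\lambda,\end{cases}\qquad M_p=\max_{\mathscr P}\Big(\sum_a\mu_a\nu_a^q\Big)^{1/q}.$$

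**Lemma 3.** *For $2\le p<\infty$, we have $\frac12\le(\alpha_pM_p)^p\le8$.*

**Proof.** Write $L=\sum_a\mu_aL_a(F_a,G_a)$, where $L_a(F,G)=(\rho_a-\lambda)F+\lambda G$.

For the lower bound, take $\tau=p$, so that $N\ge|F|^p$. If $FG\le0$, then $N\ge|G|^p+p|F|^p$. If $FG>0$, then $N\ge|G|^p/2$, because
$$p|F|^{p-1}(|G|-|F|)\le(1-1/p)^{p-1}|G|^p\le|G|^p/2.$$

These bounds imply $|L_a|\le\nu_a(2N)^{1/p}$. When $\rho_a\ge\lambda$ or $FG\le0$, this follows from the triangle inequality. In the remaining case the two terms of $L_a$ have opposite signs, so $|L_a|\le\lambda\max(|F|,|G|)$, which also suffices. Hölder's inequality now gives (7) with $\alpha=2^{-1/p}/M_p$.

For the upper bound, suppose that (7) holds for some $\alpha$ and $\tau$. Then $N\ge0$ everywhere, and $N(1-1/p,1)\ge0$ gives $\tau\le ep$. Consequently
$$N(1,1)=1,\qquad N(-p^{-1/p},1)=1+\frac\tau p\big(p^{1/p}+1\big)\le1+e\big(e^{1/e}+1\big)<8.$$

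In a profile that attains $M_p$, choose
$$(F_a,G_a)=\begin{cases}\nu_a^{q-1}\,(1,1),&\rho_a\ge\lambda,\\ \nu_a^{q-1}\,(-p^{-1/p},1),&\rho_a<\lambda.\end{cases}$$
Then $L_a(F_a,G_a)=\nu_a^q$ and $N(F_a,G_a)\le8\nu_a^q$. Inequality (7) gives $\alpha^pM_p^{qp}\le8M_p^q$, that is, $(\alpha M_p)^p\le8$. □

**Proposition 2.** *If $\beta=0$, then $\alpha^*=1$. If $\beta>0$, then $1/(1+2\beta)<\alpha^*\le1/(1+\beta)$.*

**Proof.** In a profile that attains $\beta$, take $(F_a,G_a)=(1,1)$ if $\rho_a\ge\lambda$, and $(0,1)$ otherwise. Then $N(F_a,G_a)=1$ for every $a$, and
$$L(F,G)=\sum_a\max(\pi_a,\lambda\mu_a)=1+\beta.$$
So $\alpha_p\le1/(1+\beta)$ for every finite $p$. This bound also holds for $\alpha_\infty$, and for $\beta=0$ it is attained there.

Let $\beta>0$. The numbers $\nu_a$ stay in a fixed compact subset of $(0,\infty)$, and $q=1+O(1/p)$. Hence, as $p\to\infty$,
$$M_p=\max_{\mathscr P}\sum_a\mu_a\nu_a+O(1/p)=1+\beta+\beta p^{-1/p}+O(1/p).$$
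By Lemma 3,
$$\frac1{\alpha_p}=1+2\beta-\beta\,\frac{\log p}p+O(1/p).$$
Thus $\alpha_p>\alpha_\infty$ for all large $p$. □

## 5. An application: Nearly greedy learning policies

The agents of [1] usually perform the method with the best estimated quality, but they back up the average over all methods. We model this by the single profile
$$\pi_a=1/n\quad(1\le a\le n),\qquad\mu_1=1-(n-1)\varepsilon,\qquad\mu_2=\dots=\mu_n=\varepsilon.$$
If $\lambda\le1/n$, then $\beta=0$ and every discount rate is safe. Otherwise $\beta=\lambda\mu_1-1/n>0$ for small $\varepsilon$.

**Proposition 3.** *Fix $n\ge2$ and $1/n<\lambda\le1$, and put $\kappa=(n-1)/(n\lambda-1)$. There are constants $c,C>0$, depending only on $n$ and $\lambda$, such that for all small $\varepsilon$,*
$$c\,\varepsilon^\kappa\le\alpha^*-\frac1{1+2\beta}\le C\varepsilon^\kappa.$$
*Moreover, $\alpha_p\le\alpha_\infty$ whenever $1\le p\le c\,\varepsilon^{-\kappa}$.*

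**Proof.** In (7), take $F_2=G_2=1$ and set all other entries to zero. This gives
$$\alpha_p\le n\varepsilon^{1/p}.\tag{8}$$
So for $p\le2$ and small $\varepsilon$, we have $\alpha_p<1/3\le\alpha_\infty$. From now on let $2\le p<\infty$.

Put $\sigma=1-1/n$ and $\beta_0=\lambda-1/n$. Then $\sigma=\kappa\beta_0$ and $\beta=\beta_0-\lambda(n-1)\varepsilon$. Define
$$\Lambda=\lambda\mu_1+\beta+\sigma=1+2\beta\in[1,3],\qquad T_p=\lambda\mu_1+\beta p^{-1/p}+\sigma\varepsilon^{-1/(p-1)}.$$
We have
$$M_p^q=\big(\lambda\mu_1+\beta p^{-1/p}\big)\nu_1^{1/(p-1)}+\sigma(n\varepsilon)^{-1/(p-1)},$$
where $1/n\le\nu_1\le2$. Hence $M_p^q=T_p\,e^{O(1/p)}$. Lemma 3 now gives
$$q\log\frac{\alpha_p}{\alpha_\infty}=-\log\frac{T_p}\Lambda+O(1/p),\tag{9}$$
uniformly in $p\ge2$ and small $\varepsilon$.

By concavity of the logarithm,
$$\log\frac{T_p}\Lambda\ge\frac1\Lambda\Big(\frac{\sigma\log(1/\varepsilon)}{p-1}-\frac{\beta\log p}p\Big)\ge-\frac{\beta_0\log(p\varepsilon^\kappa)}{\Lambda p}.$$
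With $x=p\varepsilon^\kappa$, Equation (9) therefore yields a constant $C_1$ such that
$$q\log\frac{\alpha_p}{\alpha_\infty}\le\frac{\varepsilon^\kappa}\Lambda\cdot\frac{\beta_0\log x+C_1}x.$$
The last fraction is bounded above on $(0,\infty)$, and it is nonpositive for $x\le e^{-C_1/\beta_0}$. This proves the upper bound and the last assertion.

For the lower bound, take $p=K\varepsilon^{-\kappa}$ with $K>1$ fixed. As $\varepsilon\to0$,
$$T_p=\Lambda+\frac{\sigma\log(1/\varepsilon)-\beta\log p+o(1)}p=\Lambda-\frac{\beta_0\log K+o(1)}p.$$
The implied constant in (9) does not depend on $K$. So, for a large enough $K$ and all small $\varepsilon$, the right side of (9) is at least $2/p$. Since $q\le2$, it follows that $\alpha_p-\alpha_\infty\ge\alpha_\infty/p\ge\varepsilon^\kappa/(3K)$. □

Two consequences show how far the convergence result of [1] can be improved.

First, its proof establishes that the mean matrix is definite, which is the case $p=2$. By Lemma 2 and (8), such an argument cannot certify a discount rate above $n\sqrt\varepsilon$ for all systems and partitions. This limit tends to 0 with $\varepsilon$. The true threshold tends to $1/(1+2\lambda-2/n)$.

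Second, *a discount rate $\alpha<1$ is safe for all policies, systems and partitions if and only if $\alpha(1+2\lambda)\le1$.* For $\lambda=0$ this follows from Proposition 2. For $\lambda>0$ we always have $\beta<\lambda$, so the condition implies $\alpha<\alpha_\infty$. If the condition fails, Proposition 3 gives $\alpha>\alpha^*$ for large $n$ and small $\varepsilon$. With $\lambda=1$, for example, every discount rate above $1/3$ admits divergence with uniform backups and a crisp rule base.

## 6. Related work

The closest result is that of Harutyunyan et al. [4]. They prove convergence of tabular $Q^\pi(\lambda)$ when $\alpha(1+\lambda\max\|\pi-\mu\|_1)<1$. The sufficiency of $\alpha<\alpha_\infty$ is their contraction argument with one triangle inequality left out, and we do not claim it as new. Conditions of this type are still used for recent variants of the algorithm [8]. Proposition 2 enlarges their range of convergence whenever that range is restricted, and it does so for tables as well as for coarser partitions. Section 5 shows that their policy-independent bound $1/(1+2\lambda)$ cannot be raised once aggregation is allowed.

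Munos et al. [7] prove tabular convergence at every discount rate when the trace coefficients do not exceed $\pi/\mu$. For constant traces this is the case $\beta=0$, and Propositions 1 and 2 give the converse under aggregation. Under the same condition on the traces, Z. Chen et al. [2] obtain contraction in weighted $\ell_p$ norms. Their weights are constructed from the operator. Ours are the visit frequencies, which makes the norms compatible with every partition.

The stability of aggregation and averaging in the maximum norm goes back to Gordon [3] and to Tsitsiklis and Van Roy [12]. The Euclidean theory of on-policy learning is developed in [13]. Touati et al. [11] show that Tree Backup and Retrace can diverge with linear features, but their features are not indicators of blocks. Hutter et al. [5] characterize the features that prevent non-uniqueness in projected Bellman equations, and they find aggregation to be safe. Their $TD(\lambda)$ operator is a maximum-norm contraction, so this agrees with the case $p=\infty$ of our results. Theorem 1 asks the opposite question: it fixes the class of features and characterizes the operators. We know of no earlier result of this kind.

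### 6.1. Related techniques

Lemma 1 is the finite-dimensional form of the link between dissipativity and contraction studied by Lumer and Phillips [6]. The infimum over trees in Lemma 2 follows the construction of storage functions by Willems [15].

The polynomial step in Theorem 1 has a precedent in Turgut's work on catalytic majorization [14]. He rounds numbers to powers of a common base and applies a Pólya-type lemma, which turns inequalities between power means into a catalyst. In our setting no single example need fail for all exponents. Several examples must therefore be combined, and the result must then be made an exact eigenvector.

## 7. Conclusion

We determined the discount threshold of the per-episode fine-grained algorithm with a fixed learning policy and an arbitrary crisp rule base. It is the best bound obtainable from a weighted $L^p$ norm. This follows from a general alternative for families of linear learning operators that include an identity operator. Either one exponent certifies the whole family, or a mixture of its members has an unstable partition.

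We have not settled the behavior at $\alpha=\alpha^*$. Our construction also gives no bound on the number of blocks needed for divergence. It would be useful to know how this number grows as $\alpha$ decreases to $\alpha^*$.

## Notes

1. In that case $H=I$. The matrix $A$ is then diagonal and positive, and the algorithm converges for every $\alpha<1$.

2. In a forest, each edge may be regarded as a distinct method, so the method blocks of [1] can express any partition of $X$. Our convergence results cover all narrower classes of partitions. We do not claim that the threshold is sharp for such classes, for example partitions that merge only states, or rule bases whose blocks satisfy assumptions A1–A4 of [1].
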